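# Approximate nearest neighbors from ranks alone, with fewer voters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the rank aggregation approach to similarity search, each "voter" projects $n$ database points and a query on a line in $\mathbf R^d$, and reports only the order of the points by projected distance to the query. Fagin, Kumar, and Sivakumar proposed using $O(\epsilon^{-2}\log n)$ random voters to find a $(1+\epsilon)$-approximate nearest neighbor with probability $1-1/n$. We determine how many voters this guarantee requires, when the lines are chosen independently of the data and the aggregation rule sees only the lines and the rankings. For $d\ge2$, small $\epsilon$, and large $n$, the answer is
$$\Theta\Big(\min\Big\{\frac{\log n}{\epsilon^2},\ \frac{\sqrt{d\log n}}{\epsilon},\ \frac d\epsilon\Big\}\Big).$$
Thus the number of voters can be reduced exactly when $d=o(\epsilon^{-2}\log n)$. The same number suffices to order the entire database within a factor $1+\epsilon$. For $d\ge\log n$, the bound is attained with the original random lines and an efficient rule.

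If only the nearest neighbor is wanted, the size of the database need not matter. For $e^{-d}\le\delta\le1/3$, we show that $O(\epsilon^{-1}\sqrt{d\log(1/\delta)}+d^3\log^5d)$ random voters succeed with probability $1-\delta$, for every $n$. This is optimal when $\delta$ and $\epsilon$ are below absolute constants and $\epsilon\le d^{-3}$.

## 1. INTRODUCTION

Given a database $D$ of $n$ points in $\mathbf R^d$ and a query $q$, an *$\epsilon$-approximate nearest neighbor* is a point of $D$ whose Euclidean distance to $q$ is at most $1+\epsilon$ times the smallest such distance. Fagin, Kumar, and Sivakumar [7] proposed to find one by holding an election. The candidates are the database points. Each voter owns a random line, and ranks the candidates by how near their projections fall to that of $q$. Their main theorem [7, Theorem 4] states that with $O(\epsilon^{-2}\log n)$ voters, the candidate of best median rank is an $\epsilon$-approximate nearest neighbor with probability $1-1/n$.

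Andoni later found that this statement is incorrect. The corrigendum [2] repairs it, with the same number of voters, by taking the median of the projected distances in place of the ranks. One can also keep the ranks and change the rule. Kleinberg [12] showed that if two distances differ by a factor $1+\epsilon$, then a random voter prefers the nearer point with probability $1/2+\Omega(\epsilon)$. Pairwise majorities therefore work with $O(\epsilon^{-2}\log n)$ voters. He also showed that $\tilde O(\epsilon^{-2}d)$ voters serve all queries at once. To our knowledge, these are the best previous bounds for rules that use ranks alone.

The factor $\epsilon^{-2}$ in these bounds is the cost of detecting the bias of a coin. A vote, however, is a deterministic function of the voter's line, and the lines are known. In this paper we use some of the voters to learn this function, and the others to measure what the learned function gets wrong. This reduces $\epsilon^{-2}$ to $\epsilon^{-1}$, at a price in the dimension that we prove unavoidable.

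### 1.1 The number of voters

Call an ordering of $D$ *$\epsilon$-correct* if $x$ precedes $y$ whenever $\|y-q\|>(1+\epsilon)\|x-q\|$. For every $j$, the $j$-th element of such an ordering is at most $1+\epsilon$ times as far from $q$ as the true $j$-th nearest neighbor. Write
$$L=\ln(n/\delta),\qquad \Lambda=\ln(1/\delta),\qquad \Phi(\lambda)=\min\Big\{\frac{\lambda}{\epsilon^2},\frac{\sqrt{d\lambda}}{\epsilon},\frac d\epsilon\Big\},$$
where $\delta$ is the allowed probability of failure. We prove four results.

**Ordering the database.** With $O(\min\{L/\epsilon^2,(\sqrt{dL}+L)/\epsilon\})$ random voters, an efficient rule outputs an $\epsilon$-correct ordering (Theorem 5).

**Finding the winner, independently of $n$.** For $e^{-d}\le\delta\le1/3$, an $\epsilon$-approximate nearest neighbor can be found with $O(\sqrt{d\Lambda}/\epsilon+d^3\log^5d)$ random voters (Theorem 6). The $\log n$ in the first result comes from a union bound over the candidates. When many well-separated candidates compete for first place, however, their ranks also carry information about one another, and this pays for the union bound.

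**One set of lines for all queries.** There are $O(d/\epsilon)$ lines whose rankings yield an $\epsilon$-correct ordering for every database and every query (Theorem 8).

**Optimality.** For small $\epsilon$ and $\delta$, and any choice of lines that is independent of the data, the winner requires $\Omega(\Phi(\Lambda))$ voters and the ordering requires $\Omega(\Phi(L))$ (Theorem 10). In particular, the guarantee proposed in [7] costs $\Theta(\Phi(\ln n))$ voters.

### 1.2 Ranks vs. numerical values

Our results concern the information contained in ranks. The corrected theorem [2], and later methods based on sorted projections such as [10], use numerical distances. With numerical values, $d$ lines determine every distance exactly, and we claim no saving over that. Our rules may read the lists in full, so we do not claim an analogue of the instance optimality theorem of [7]. We bound running time only in Theorem 5.

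Several of our tools have precedents. A vector can be recovered from $m$ signs with error about $d/m$, and counting cells of a hyperplane arrangement shows that this is best possible [9, 11]. Near-optimal recovery by iterating on the mismatched signs appears in [13] and, for phaseless measurements, in [6]. Spectral estimates from comparisons of phaseless measurements appear in [14]. Geometric schedules that avoid a logarithmic loss were used for halfspaces in [3]. Subtracting a function of known mean is the classical method of control variates, and the passage from imprecise comparisons to an ordering is from [1]. Two features distinguish our setting. A vote reveals only the product of two signs, and we need an accuracy finer than the $d/m$ to which the underlying vectors can be recovered.

### 1.3 Organization

Section 2 develops the rules, proves the upper bounds, and ends with a summary of the algorithms. Section 3 proves the lower bounds. Section 4 lists open questions.

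## 2. FRAMEWORK AND ALGORITHMS

We first describe the vote between two candidates as a function of the voter, and show how to learn it. We then give the three upper bounds.

### 2.1 Votes, margins, and nearest neighbors

#### 2.1.1 Preliminaries

Throughout, $d,n\ge2$, $m\ge 1$, $0<\epsilon\le1$, and $0<\delta\le1/3$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants. For the analysis we translate the query to the origin.

A *voter* is a nonzero vector $r$. Its list sorts $D$ by increasing $|\langle x,r\rangle|$, with ties broken by identifier. A *rule* receives $m$ voters and their lists of identifiers; it sees neither the points nor the query. *Gaussian voters* are independent standard Gaussian vectors, which give the same random lines as in [7]. The letter $g$ denotes such a vector. The norm of a matrix is the operator norm unless stated otherwise.

We use three standard results.

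**Bernstein's inequality** [5, Theorem 2.10]. Suppose $\mathbf E|X|^j\le\frac{j!}2\nu B^{j-2}$ for all $j\ge2$. With probability at least $1-2e^{-\tau}$, the average of $s$ independent copies of $X$ is within $\sqrt{2\nu\tau/s}+B\tau/s$ of $\mathbf EX$. In particular, if $|X|\le2$ and $\Pr[X\ne0]\le\theta$, the deviation is $O(\sqrt{\theta\tau/s}+\tau/s)$.

**The net theorem** [4]. Consider a family of sets of VC dimension $V$, and let $\eta\le1/2$. With probability at least $1-\delta$, a sample of size at least $C(V\ln(1/\eta)+\ln(1/\delta))/\eta$ meets every member of the family that has probability at least $\eta$.

**The VC bound** [8]. Suppose membership in a family with $p$ real parameters is a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$. Then its VC dimension is $O(p)$.

For unit vectors $u,v$, define the *vote function*
$$b_{u,v}(g)=\operatorname{sign}(\langle u,g\rangle\langle v,g\rangle).$$
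Given candidates $x,y$, let $u,v$ be the directions of $y+x$ and $y-x$. Since $\langle y,g\rangle^2-\langle x,g\rangle^2=\langle y+x,g\rangle\langle y-x,g\rangle$, the function $b_{xy}=b_{u,v}$ is $+1$ when the voter prefers $x$ and $-1$ when it prefers $y$. If $y=-x$, we let $b_{xy}$ be the constant given by the tie-breaking, which almost everywhere equals $b_{u,\pm u}$.

For a vote function $b$, put $\mu(b)=\mathbf E\,b(g)$ and $M(b)=\mathbf E[b(g)gg^T]$. We call $\mu_{xy}=\mu(b_{xy})$ the *margin* of $x$ over $y$. If $\phi$ is the angle between $u$ and $v$, there are orthonormal $e,f$ with
$$u=e\cos\tfrac\phi2+f\sin\tfrac\phi2,\qquad v=e\cos\tfrac\phi2-f\sin\tfrac\phi2 .$$
We call $(e,f,\phi)$ the *parameters* of $b_{u,v}$. Finally, let $\ell(x)=\ln\|x\|$, and let $\rho(x,y)$ be the sine of the angle between $x$ and $y$.

LEMMA 1. *A vote function with parameters $(e,f,\phi)$ satisfies*
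$$\mu(b)=1-\tfrac{2\phi}\pi,\qquad M(b)=\mu(b)I+\tfrac2\pi\sin\phi\,(ee^T-ff^T).$$
*For linearly independent $x,y$,*
$$\sinh(\ell(y)-\ell(x))=\rho(x,y)\tan(\pi\mu_{xy}/2).\tag{1}$$
*For any $x,y$ with $\|y\|>(1+\epsilon)\|x\|$, we have $\mu_{xy}\ge\epsilon/3$.*

PROOF. Write $(\langle e,g\rangle,\langle f,g\rangle)=R(\cos\omega,\sin\omega)$. The angle $\omega$ is uniform and independent of $R$, and $\mathbf ER^2=2$. We have $b=1$ when $\omega$ is within $(\pi-\phi)/2$ of $0$ or $\pi$. This gives $\mu(b)$, as well as $\mathbf E[b\cos2\omega]=\frac2\pi\sin\phi$ and $\mathbf E[b\sin2\omega]=0$. These determine $M(b)$ on the plane of $e,f$. The remaining coordinates of $g$ are independent of these two, and contribute $\mu(b)I$.

The vectors $y+x$ and $y-x$ have inner product $\|y\|^2-\|x\|^2$, and span a parallelogram of area $2\|x\|\|y\|\rho(x,y)$. The quotient is $\cot\phi=\tan(\pi\mu_{xy}/2)$, which is (1).

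For the last claim, (1) gives $\mu_{xy}\ge\frac2\pi\arctan\ln(1+\epsilon)\ge\epsilon/3$. If $x,y$ are linearly dependent, then $\mu_{xy}=1$. $\square$

The last claim is essentially Kleinberg's lemma [12].

#### 2.1.2 An algorithm for ordering the database

Fix $b=b_{u,v}$. Say that $h$ is *$\theta$-close* to $b$ if $h=b_{u',v'}$ for unit vectors with $\|u-u'\|+\|v-v'\|\le\theta$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Hence $\theta$-closeness implies $\Pr[b\ne h]\le\theta$.

The next lemma says that a good guess for $b$ makes $M(b)$ easier to estimate.

LEMMA 2. *Let $b,h$ be vote functions with $\Pr[b\ne h]\le\theta$. Then $\|M(b)-M(h)\|\le10\theta$. Moreover, for Gaussian voters $g_1,\dots,g_s$, the matrix*
$$A=M(h)+\frac1s\sum_{i=1}^s(b(g_i)-h(g_i))\,g_ig_i^T\tag{2}$$
*satisfies $\|A-M(b)\|\le C\big(\sqrt{\theta(d+\lambda)/s}+(d+\lambda)/s\big)$ with probability at least $1-2e^{-\lambda}$.*

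PROOF. Fix a unit vector $z$, and let $X=(b(g)-h(g))\langle z,g\rangle^2$. Let $g_V$ be the projection of $g$ on the span $V$ of $z$ and the four vectors that define $b$ and $h$. The difference $b-h$ depends only on the direction of $g_V$, which is independent of $\|g_V\|$. Since $\dim V\le5$,
$$\mathbf E|X|^j\le2^j\theta\,\mathbf E\|g_V\|^{2j}\le2^j\theta\cdot5\cdot7\cdots(2j+3)\le\theta\,10^jj!.$$
The case $j=1$ gives the first claim.

For the second, apply Bernstein's inequality with $\nu=200\theta$, $B=10$, and $\tau=\lambda+d\ln9$ to each $z$ in a $1/4$-net of the sphere of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. $\square$

Conversely, a good estimate of $M(b)$ gives a good guess for $b$. Given a symmetric matrix $A$, let $e',f'$ be orthonormal eigenvectors for its largest and smallest eigenvalues. Let $\mu'$ be the average of these two eigenvalues, truncated to $[-1,1]$. Define $\mathrm{dec}(A)$ to be the vote function with parameters $(e',f',\phi')$, where $\phi'=(1-\mu')\pi/2$.

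LEMMA 3. *If $|\mu(b)|\le1/2$ and $\|A-M(b)\|\le\gamma$, then $\mathrm{dec}(A)$ is $O(\gamma)$-close to $b$.*

PROOF. The extreme eigenvalues of $M(b)$ are $\lambda_\pm=\mu(b)\pm\frac2\pi\sin\phi$. Those of $A$ differ from them by at most $\gamma$, so $|\phi-\phi'|\le\pi\gamma/2$.

We also have $\|(M(b)-\lambda_+I)e'\|\le2\gamma$. Every eigenvalue of $M(b)$ on $e^\perp$ is at distance at least $\frac2\pi\sin\phi\ge\sqrt2/\pi$ from $\lambda_+$. So the component of $e'$ orthogonal to $e$ has length at most $5\gamma$. The same holds for $f'$ and $f$.

Changing the sign of $e'$ or $f'$ does not change $\mathrm{dec}(A)$. We may therefore assume that $\|e-e'\|$ and $\|f-f'\|$ are $O(\gamma)$, and the lemma follows. $\square$

Algorithm FIT alternates these two steps. Given the votes of $s$ voters, it sets $K=\lfloor\log_2(s+1)\rfloor$ and takes disjoint blocks of sizes $1,2,\dots,2^{K-1}$. It starts from any vote function $h_0$. It computes (2) from $h_j$ and the block of size $2^j$, and sets $h_{j+1}=\mathrm{dec}(A)$. The output is $h_K$.

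LEMMA 4. *If $|\mu(b)|\le1/2$ and $\lambda\ge1$, then with probability at least $1-2e^{-\lambda}$ the output of* FIT *is $O((d+\lambda)/s)$-close to $b$.*

PROOF. Let $\theta_j\le4$ be the least number such that $h_j$ is $\theta_j$-close to $b$. Put $a_j=(d+\lambda+K-j)/2^j$, and note that $a_j\le3a_{j+1}$ for $j<K$.

Block $j$ is independent of $h_j$, so we may apply Lemma 2 to it with $\lambda+K-j$ in place of $\lambda$. The failure probabilities sum to at most $2e^{-\lambda}$. If no failure occurs, Lemma 3 gives
$$\theta_{j+1}\le C(\sqrt{\theta_ja_j}+a_j)\le\theta_j/6+C_1a_j$$
for a constant $C_1\ge1$. By induction, $\theta_j\le6C_1a_j$. Finally, $a_K\le2(d+\lambda)/s$. $\square$

We can now compare two candidates $x,y$. Take two disjoint batches of $s=\lfloor m/2\rfloor$ voters. Run FIT on the first to obtain $h$, and use the second to compute
$$\hat\mu=\mu(h)+\frac1s\sum_i(b_{xy}(g_i)-h(g_i)).\tag{3}$$
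Declare $x$ the winner if $\hat\mu\ge0$, and $y$ otherwise. We always take $x$ to be the candidate with the smaller identifier, so the outcomes form a tournament.

Given $h$, the mean of $\hat\mu$ is $\mu_{xy}$. Suppose $s\ge\lambda\ge1$. Bernstein's inequality with $\theta=1$ gives $|\hat\mu-\mu_{xy}|=O(\sqrt{\lambda/s})$. If $|\mu_{xy}|\le1/2$, Lemma 4 lets us take $\theta=O((d+\lambda)/s)$ as well, which gives
$$|\hat\mu-\mu_{xy}|=O\big((\sqrt{d\lambda}+\lambda)/s\big).$$
These bounds fail with total probability at most $6e^{-\lambda}$. They lead to our first theorem.

THEOREM 5. *Let $L=\ln(n/\delta)$ and*
$$m\ge C\min\{L/\epsilon^2,\ (\sqrt{dL}+L)/\epsilon\}.$$
*For every database of $n$ points in $\mathbf R^d$ and every query, quicksort with $m$ Gaussian voters and the comparison (3) outputs an $\epsilon$-correct ordering with probability at least $1-\delta$. It makes $O(n\log n)$ comparisons in expectation. Each takes $O(md^2)$ arithmetic operations and $O(\log m)$ eigendecompositions of symmetric $d\times d$ matrices.*

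PROOF. Take $\lambda=\ln(6n^2/\delta)=O(L)$, so that with probability at least $1-\delta$ the bounds above hold for all pairs. If two distances differ by a factor greater than $1+\epsilon/3$, then $|\mu_{xy}|\ge\epsilon/9$ by Lemma 1. When $|\mu_{xy}|>1/2$, the first bound shows that $\hat\mu$ has the correct sign. Otherwise both bounds apply, and the smaller is below $\epsilon/9$. So the nearer candidate wins every such comparison.

Suppose quicksort places $y$ before $x$. Then some pivot $p$, possibly $x$ or $y$ itself, separated them. Hence
$$\|y\|\le(1+\epsilon/3)\|p\|\le(1+\epsilon/3)^2\|x\|\le(1+\epsilon)\|x\|.$$
With random pivots, quicksort makes at most $2n\ln n$ comparisons in expectation on any fixed tournament [1]. The cost of a comparison is immediate from (2) and (3). $\square$

#### 2.1.3 Removing the dependence on the size of the database

To find only the winner, we will compare each serious candidate with several fixed "referees" and average the results. By (1), margins weighted by $\rho$ are nearly differences of $\ell$, so this average estimates $\ell(x)$ up to a common shift. Errors against different referees come from almost disjoint sets of voters, so averaging reduces the variance. The weights are not given, and must also be recovered from the ranks.

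THEOREM 6. *Let $e^{-d}\le\delta\le1/3$, $\Lambda=\ln(1/\delta)$, and*
$$m\ge C\big(\sqrt{d\Lambda}/\epsilon+d^3\ln^5(2d)\big).$$
*There is a rule that, for every finite database in $\mathbf R^d$ and every query, finds an $\epsilon$-approximate nearest neighbor from $m$ Gaussian voters with probability at least $1-\delta$.*

PROOF. Take three disjoint batches of $s=\lfloor m/3\rfloor$ voters. For large $C$ we have $s\ge d^3\ln^5s$. Put
$$\eta=\frac{C_0\,d\ln s}{s},\qquad\Delta=\frac1{\sqrt d\,\ln s},$$
where $C_0$ is a suitable constant. By increasing $C$, we can make $\eta$, $\Delta$, and $\eta/\Delta$ smaller than any given constant. Each batch will have a bad event of probability at most $\delta/3$, conditional on the earlier batches. We assume that none occurs.

*Step 1: the contenders.* For each pair, choose any vote function $b'_{xy}=-b'_{yx}$ that agrees with the votes of the first batch. Two vote functions disagree where a product of four linear forms is negative, and these sets have VC dimension $O(d)$. Since $\Lambda\le d$, the net theorem gives $\Pr[b_{xy}\ne b'_{xy}]\le\eta$ for all pairs simultaneously.

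Let $S$ consist of those $x$ for which no $y$ has $\mu(b'_{yx})>2\eta$. Let $w$ be the nearest neighbor with the smallest identifier. Then $\mu_{yw}\le0$ for all $y\ne w$, so $w\in S$. If $|S|=1$ we are done.

Distinct $x,y\in S$ satisfy $|\mu_{xy}|\le4\eta$. In particular they are linearly independent, and (1) gives
$$\ell(y)-\ell(x)=\tfrac\pi2\rho(x,y)\,\mu_{xy}\,(1+O(\eta^2))=O(\eta\,\rho(x,y)).\tag{4}$$

*Step 2: angles among the contenders.* Write $\bar x=x/\|x\|$. For distinct $x,y\in S$, let $\bar u,\bar v$ be the directions of $\bar y+\bar x$ and $\bar y-\bar x$. They are orthonormal. By (4), the vector $(y\pm x)/\|x\|$ is within $O(\eta\rho(x,y))$ of $\bar y\pm\bar x$, which has length at least $\rho(x,y)$. So the vectors $u,v$ that define $b_{xy}$ satisfy
$$\|u-\bar u\|+\|v-\bar v\|=O(\eta).\tag{5}$$

Associate with $x$ the matrix $X=\bar x\bar x^T/\sqrt2$, and similarly $Y,Z$ with $y,z$. We regard these as points of Euclidean space under the Frobenius norm. They lie on a sphere of radius $1/\sqrt2$, and
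$$Y-X=\rho(x,y)\,(\bar u\bar v^T+\bar v\bar u^T)/\sqrt2 .$$
Thus the distance from $X$ to $Y$ is $\rho(x,y)$.

We have $uv^T+vu^T=ee^T-ff^T+\cos\phi\,(ee^T+ff^T)$, and $\cos\phi=O(\eta)$. So by (5) and Lemma 1, the direction of $Y-X$ is within $O(\eta)$ of
$$\tfrac\pi{\sqrt8}\big(M(b_{xy})-\mu(b_{xy})I\big).$$
Replacing $b_{xy}$ by $b'_{xy}$ changes this by a matrix of rank at most four, whose norm is $O(\eta)$ by Lemma 2. The rule therefore knows every direction $Y-X$ to within $O(\eta)$. Hence it knows the sine of every angle of every triangle $XYZ$ to within $O(\eta)\le\Delta/2$.

*Step 3: the finalists and the weights.* Join $x,y\in S$ by an edge if, for some third $z\in S$, the estimated sine of the angle of $XYZ$ at $Z$ is at most $\Delta$. The circumradius of this triangle is at most $1/\sqrt2$. So the law of sines gives $\rho(x,y)\le3\Delta$ for every edge.

Let $T$ be a maximal independent set, and let $N=|T|$. Since $w$ is in $T$ or adjacent to it, (4) gives
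$$\min_{x\in T}\ell(x)\le\ell(w)+O(\eta\Delta)=\ell(w)+O(\sqrt d/s).\tag{6}$$
If $N=1$, output the only finalist. Assume $N\ge2$, and let $\sigma\le1$ be the largest value of $\rho$ on $T$. In every triangle of finalists, all three sines are at least $\Delta/2$. This has three consequences.

(a) *Distinct finalists satisfy $\rho(x,y)\ge\Delta\sigma/4$.* Some $z\in T$ has $\rho(x,z)\ge\sigma/2$. Either $z=y$, or $\rho(x,y)$ is at least $\rho(x,z)$ times the sine of the angle at $Z$.

(b) *We have $\ln N=O(d\ln s)$.* The directions from a fixed $Z$ to the other finalists are $\Delta/2$-separated. They are a Lipschitz function of the pair of unit vectors $(\bar u,\bar v)$. A volume argument in $\mathbf R^{2d}$ gives $N\le(C/\Delta)^{2d}$.

(c) *The rule can compute weights $\kappa_{xy}\in(0,1]$ with $\sigma\kappa_{xy}=\rho(x,y)(1+O(\eta/\Delta))$.* The law of sines gives the ratio of two sides of a triangle with relative error $O(\eta/\Delta)$. Every pair is linked to a fixed reference pair through at most two triangles. Estimate the ratio of each pair to the reference pair, and divide by the largest estimate.

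*Step 4: the scores.* Run FIT on the second batch for every pair of finalists. Apply Lemma 4 with $\lambda=\ln(6N^2/\delta)$. Each output $h_{zx}$ is then $\theta$-close to $b_{zx}$, where
$$\theta=O((d+\ln N)/s)=O(\eta).$$

Choose any set $R\subseteq T$ of $k=\lceil\ln N+(\ln N)^2/d\rceil$ referees. This is possible because $\ln N+(\ln N)^2/2\le N-1$. By (b), $k=O(d\ln^2s)$. For $x\in T$, let
$$W_x(g)=\sum_{z\in R\setminus\{x\}}\kappa_{zx}\,(b_{zx}(g)-h_{zx}(g)),$$
and let $\widetilde W_x$ be $W_x$ truncated to $[-2,2]$. Using the third batch, define
$$\mathrm{score}(x)=\frac1k\Big(\sum_{z\in R\setminus\{x\}}\kappa_{zx}\,\mu(h_{zx})+\frac1s\sum_i\widetilde W_x(g_i)\Big).\tag{7}$$
The rule outputs a finalist of least score.

Without truncation, the mean of the score would be $\mathrm{score}^*(x)=\frac1k\sum_{z\in R\setminus\{x\}}\kappa_{zx}\mu_{zx}$. By (4) and (c),
$$\frac{\pi\sigma}2\,\mathrm{score}^*(x)=\ell(x)-\frac1k\sum_{z\in R}\ell(z)+O(\eta^2/\Delta).\tag{8}$$

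*Step 5: the effect of truncation.* We claim that for distinct $z,z'\in R\setminus\{x\}$,
$$\Pr[\,b_{zx}\ne h_{zx}\text{ and }b_{z'x}\ne h_{z'x}\,]=O\big(\eta^2/(\Delta\sigma)\big).\tag{9}$$

If $b_{zx}(g)\ne h_{zx}(g)$, then the hyperplane $g^\perp$ separates one of the two vectors defining $b_{zx}$ from its counterpart in $h_{zx}$. By (5), both separated vectors are within $O(\eta)$ of a unit vector $a$ along $\bar x+\bar z$ or $\bar x-\bar z$. The same holds for $z'$, with a unit vector $a'$ along $\bar x\pm\bar z'$. There are four cases; fix one.

Let $V$ be a six-dimensional space containing the six vectors involved, appending independent coordinates to $g$ if $d<6$. In our event, the unit vector $g_V/\|g_V\|$ has inner product $O(\eta)$ in absolute value with both $a$ and $a'$. Its projection on the plane of $a,a'$ has bounded density, and must lie in a parallelogram of area $O(\eta^2/\rho(a,a'))$.

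The triangle with vertices $\bar x,\pm\bar z,\pm\bar z'$ is inscribed in the unit sphere, and its side opposite $\bar x$ has length at least $\rho(z,z')$. So the law of sines and (a) give $\rho(a,a')\ge\rho(z,z')/2\ge\Delta\sigma/8$. This proves (9).

If exactly $j\ge1$ terms of $W_x(g)$ are nonzero, then $|W_x-\widetilde W_x|\le2(j-1)\le2\binom j2$. Summing (9) over pairs of referees shows that truncation changes the mean of the score by $O(k\eta^2/(\Delta\sigma))$.

*Step 6: the sampling error.* We have $|\widetilde W_x|\le2$ and $\Pr[\widetilde W_x\ne0]\le k\theta$. Apply Bernstein's inequality with $\tau=\ln(6N/\delta)=O(\Lambda\ln N)$. Since $k\ge(d+\ln N)(\ln N)/d$ and $\Lambda\le d$, every score is within
$$O\Big(\sqrt{\frac{\theta\tau}{ks}}+\frac\tau{ks}\Big)=O\Big(\frac{\sqrt{d\Lambda}}s\Big)$$
of its mean. This is where $N$ cancels.

Now combine (6), (8), and Steps 5 and 6. The factor $\sigma$ in (8) cancels the factor $1/\sigma$ in Step 5, and the output $x$ satisfies
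$$\ell(x)-\ell(w)=O\Big(\frac{\sqrt{d\Lambda}}s+\frac{k\eta^2}\Delta\Big).$$
Finally, $k\eta^2/\Delta=O\big(\frac{\sqrt d}s\cdot\frac{d^3\ln^5s}s\big)=O(\sqrt d/s)$. So $\ell(x)-\ell(w)\le\ln(1+\epsilon)$ when $C$ is large. $\square$

#### 2.1.4 One set of lines for all queries

Applied to independent lines, the net theorem would give a guarantee for all queries with $O(\epsilon^{-1}d\log(2/\epsilon))$ voters. We remove the logarithm by choosing $O(d)$ random planes and spacing $O(1/\epsilon)$ lines regularly in each.

LEMMA 7. *For $0<t\le1$, there is a set of $O(d/t)$ voters with the following property. Whenever $\mu(b_{u,v})\ge t$ and $\mu(b_{u',v'})\le-t$, some voter $r$ in the set satisfies*
$$P(r):=\langle u,r\rangle\langle v,r\rangle\langle u',r\rangle\langle v',r\rangle<0.$$

PROOF. Let $J=\lceil C/t\rceil$. For independent Gaussian vectors $g,g'$, put $r(\omega)=g\cos\omega+g'\sin\omega$. The function $P(r(\omega))$ has period $\pi$, and each of its four factors has one zero modulo $\pi$. Call $(g,g')$ *good* for $(u,v,u',v')$ if this function is negative on a closed arc of length $\pi/J$. We claim that this has probability at least $1/2$. In this proof, angles are angles between lines.

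*Case 1: one of the four vectors, say $a$, makes an angle of at least $t/4$ with each of the other three.* Write $Ga=(\langle a,g\rangle,\langle a,g'\rangle)$. For another of the vectors $a'$, the sine of the distance between the two corresponding zeros is
$$\frac{|\det(Ga,Ga')|}{\|Ga\|\,\|Ga'\|}=\rho(a,a')\,\frac{|\det\Gamma|}{\|Ga\|\,\|Ga'\|},$$
where $\Gamma$ is a $2\times2$ standard Gaussian matrix. Each of $\det\Gamma$, $\|Ga\|$, and $\|Ga'\|$ has a fixed continuous distribution. So the last fraction exceeds an absolute constant with probability at least $5/6$.

With probability at least $1/2$, then, the zero belonging to $a$ is at distance $\Omega(t)$ from the other three. The function changes sign at this zero, so $(g,g')$ is good if $C$ is large.

*Case 2: each vector is within angle $t/4$ of another.* A graph on four vertices with no isolated vertex has a perfect matching or is a star. So the vectors split into two pairs, each of angle at most $t/2$. It follows that $P(g)$ has one fixed sign, except with probability at most $t/\pi$.

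Since the two means differ by at least $2t$, we have $\Pr[P(g)<0]\ge t$. The fixed sign is therefore negative. Each $r(\omega)$ is a standard Gaussian vector. By Markov's inequality, with probability at least $1/2$ the function is negative on a set of measure at least $\pi-2$ modulo $\pi$. This set consists of at most four arcs, so again $(g,g')$ is good.

By quantifier elimination, goodness is a fixed Boolean combination of polynomial inequalities in $\tan(\pi/J)$ and the eight coordinates of $Gu,Gv,Gu',Gv'$. These coordinates are linear in the $4d$ parameters $u,v,u',v'$. So the sets of good pairs have VC dimension $O(d)$.

By the net theorem, some collection of $O(d)$ pairs contains a good pair for every admissible quadruple. Take the voters $r(\pi i/J)$, $0\le i<J$, from each pair. Every closed arc of length $\pi/J$ contains one of these angles. $\square$

THEOREM 8. *There are $O(d/\epsilon)$ voters and a rule that together produce an $\epsilon$-correct ordering for every finite database in $\mathbf R^d$ and every query.*

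PROOF. Use the voters $r_i$ of Lemma 7 with $t=\epsilon/9$. For candidates $x,y$, let $b_i=1$ if list $i$ puts $x$ first, and $b_i=-1$ otherwise. Declare $y$ the winner exactly when there are $u',v'$ with $\mu(b_{u',v'})\le-t$ and $b_i\langle u',r_i\rangle\langle v',r_i\rangle\ge0$ for all $i$.

If $\|x\|>(1+\epsilon/3)\|y\|$, the true vectors $u,v$ qualify, and $y$ wins. If $\|y\|>(1+\epsilon/3)\|x\|$, then $\mu(b_{u,v})\ge t$. A qualifying pair $u',v'$ would then give $P(r_i)\ge0$ for all $i$, contrary to Lemma 7, and so $x$ wins. Now sort as in Theorem 5. $\square$

### 2.2 Summary of algorithms

We collect the two rules for Gaussian voters. In both, the lists are prepared as in [7], and the vectors $g_1,\dots,g_m$ are stored. The first rule does not need to know $\epsilon$ or $\delta$.

**Algorithm FITSORT** (Theorem 5)

```
to compare x and y:
    h = FIT(votes of the first batch on x, y)
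    compute the corrected margin (3) from the second batch
    x wins if it is nonnegative; otherwise y wins
run quicksort with random pivots and this comparison
```

**Algorithm REFEREE** (Theorem 6)

```
first batch:
    choose a vote function consistent with each pair
    discard each candidate that loses by a fitted margin above 2η
    join two survivors if a third sees them at estimated sine at most Δ
    let T be a maximal independent set; if |T| = 1, output its member
    compute the weights κ by the law of sines
second batch:
    run FIT on every pair in T
third batch:
    fix k referees in T, and output a finalist of least score (7)
```

## 3. LOWER BOUNDS

We now allow the $m$ voters to have any joint distribution that does not depend on the database or the query. The rule may be randomized and may take unlimited time. We begin with two candidates. Say that a rule *errs* if it picks a candidate more than $1+\epsilon$ times as far as the other.

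LEMMA 9. *Let $\epsilon\le10^{-4}$, $\lambda_0\ge20$, and $m<c\,\Phi(\lambda_0)$. There is a distribution on pairs $(x,y)$ under which every rule, with any $m$ voters, errs with probability at least $2e^{-\lambda_0}$. Each of $x$ and $y$ has a density on one fixed subspace.*

PROOF. By averaging, we may assume that the voters are fixed and the rule is deterministic. Put
$$k=\min\{d-1,m\},\quad\lambda=\min\{k,\lambda_0/4\},\quad\alpha=\frac km,\quad a=\sqrt{\frac\lambda k},\quad t=\frac{\alpha a}{200},\quad\beta=400t .$$
We first check that
$$\epsilon<\frac t{48}=\frac{\sqrt{k\lambda}}{9600\,m}.\tag{10}$$
If $k=d-1$, then $\sqrt{k\lambda}\ge\epsilon\Phi(\lambda_0)/3$. If $k=m$ and $\lambda=\lambda_0/4$, then $\sqrt{k\lambda}/m>\epsilon/(2\sqrt c)$. In both cases (10) holds for small $c$. If $k=m=\lambda$, it follows from $\epsilon\le10^{-4}$.

*The distribution.* Independently choose $\xi$ uniformly in the cube $Q=[0,k^{-1/2}]^k$, $\zeta$ from $N(0,I_k/k)$, and $\psi$ uniformly in $[-\beta,\beta]$. In $\mathbf R^{k+1}\subseteq\mathbf R^d$, set
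$$u=(1,\xi),\qquad v=(\tau,\zeta),\qquad\tau=\psi-\langle\xi,\zeta\rangle .$$
Here $u,v$ are not normalized. Let $x=u-v$ and $y=u+v$, so that $\|y\|^2-\|x\|^2=4\psi$. Both points have densities on $\mathbf R^{k+1}$.

*What the votes reveal.* The equations $\langle(1,\xi),r_i\rangle=0$ cut $Q$ by at most $m$ hyperplanes. Add fewer than $m$ further hyperplanes, which cut each coordinate into $\lceil m/k\rceil$ equal parts. There are now at most $(2em/k)^k$ cells, each of diameter at most $\alpha$. Almost surely, the votes are determined by $v$ and the cell of $\xi$.

Let $\xi'$ be a fresh uniform point in the cell of $\xi$. It is also uniform in $Q$. A ball of radius $\varrho$ has volume at most $(2\pi e/k)^{k/2}\varrho^k$, and $Q$ has volume $k^{-k/2}$. Summing over the cells gives
$$\Pr[\|\xi-\xi'\|\le\alpha/50]\le(2em/k)^k\big(\sqrt{2\pi e}\,\alpha/50\big)^k\le1/2 .$$

Let $E$ be the event that $\|\xi-\xi'\|>\alpha/50$, that the component of $\zeta$ along $\xi-\xi'$ lies in $[a,2a]$, and that the orthogonal component has length at most $2$. Given $\xi,\xi'$, the last two conditions are independent. Using Markov's inequality for the last one,
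$$\Pr[E]\ge\frac12\cdot\frac{\sqrt\lambda\,e^{-2\lambda}}{\sqrt{2\pi}}\cdot\frac34\ge\frac{e^{-2\lambda}}7 .$$

*Two instances with the same votes.* On $E$ we have $4t\le\langle\xi-\xi',\zeta\rangle\le\beta$. Consider any $\tau$ with $\tau+\langle\xi,\zeta\rangle\in[t,3t]$. Then $\tau+\langle\xi',\zeta\rangle\in[-\beta,-t]$. So the instances $(\xi,\zeta,\tau)$ and $(\xi',\zeta,\tau)$ have the same votes and opposite nearest neighbors.

In both instances $\|\zeta\|\le3$ and $|\tau|\le4$, so $x$ and $y$ have norms below $8$. The squared ratio of the larger distance to the smaller is thus at least $1+t/16$. By (10), this exceeds $(1+\epsilon)^2$. The rule therefore errs on one of the two instances.

Let $F(\xi,\zeta,\tau)$ be the indicator that $|\tau+\langle\xi,\zeta\rangle|\le\beta$ and the rule errs. Since $\xi$ and $\xi'$ have the same distribution, the probability $p$ of an error satisfies
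$$2p=\frac1{2\beta}\,\mathbf E\int\big(F(\xi,\zeta,\tau)+F(\xi',\zeta,\tau)\big)\,d\tau\ \ge\ \frac{2t}{2\beta}\Pr[E].$$
Hence $p\ge e^{-2\lambda}/5600\ge e^{-\lambda_0/2}/5600\ge2e^{-\lambda_0}$. $\square$

THEOREM 10. *Let $d,n\ge2$, $\epsilon\le10^{-4}$, and $\delta\le e^{-21}$. Suppose that $m$ voters, chosen independently of the data, allow a rule to succeed with probability at least $1-\delta$ on every database of $n$ points and every query.*

*(a) If success means finding an $\epsilon$-approximate nearest neighbor, then $m=\Omega(\Phi(\ln(1/\delta)))$.*

*(b) If success means producing an $\epsilon$-correct ordering, then $m=\Omega(\Phi(\ln(n/\delta)))$.*

PROOF. All points will lie in the subspace of Lemma 9. A voter orthogonal to it ties all candidates and reveals nothing. For every other voter, the projections of $x$ and $y$ are almost surely nonzero.

(a) Suppose $m<c\,\Phi(\lambda_0)$ with $\lambda_0=\ln(1/\delta)$. Draw $(x,y)$ from Lemma 9, and add the points $jHy$ for $1\le j\le n-2$, where $H>2$. The added points are not acceptable answers. As $H\to\infty$, with probability tending to one they come last, in a fixed order, in every list that is not entirely tied. The lists can then be simulated from the votes on $x,y$. So the rule fails with probability at least $2\delta-o(1)$, a contradiction.

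(b) Suppose $m<c\,\Phi(\lambda_0)$ with $\lambda_0=\ln(n/(3\delta))$. Draw $\lfloor n/2\rfloor$ independent pairs from Lemma 9, and multiply the $j$-th pair by $H^j$. If $n$ is odd, add one point at a still larger scale. As $H\to\infty$, with probability tending to one the lists reveal only the votes within each pair.

Given the voters and these votes, the pairs are independent. So the best probability of ordering all pairs acceptably is the product of the best probabilities for the individual pairs. The rule therefore succeeds with probability at most
$$(1-6\delta/n)^{n/3}+o(1)\le e^{-2\delta}+o(1)<1-\delta,$$
a contradiction. $\square$

COROLLARY 11. *Under the assumptions of Theorem 10, the least possible number of voters is*

*(a) $\Theta(\Phi(\ln(n/\delta)))$ for an $\epsilon$-correct ordering;*

*(b) $\Theta(\Phi(\ln n))$ for an $\epsilon$-approximate nearest neighbor, when $\delta=1/n$;*

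*(c) $\Theta(\Phi(\ln(1/\delta)))$ for an $\epsilon$-approximate nearest neighbor, for every $n\ge2$, when also $\epsilon\le d^{-3}$.*

PROOF. The lower bounds are Theorem 10. For the upper bounds in (a) and (b), use Theorem 5 if $L\le d$, and Theorem 8 otherwise. For (c), use Theorem 6 if $\Lambda\le d$, and Theorem 8 otherwise. In the former case, $\epsilon\le d^{-3}$ gives $\Phi(\Lambda)=\sqrt{d\Lambda}/\epsilon$ and $d^3\ln^5(2d)=O(\sqrt d/\epsilon)$. $\square$

We remark that with Gaussian voters, the improvement requires looking at the lines. Take two orthogonal points of norms $1$ and $1+2\epsilon$, in either order, and pad the database as in Theorem 10(a). By (1), a rule that ignores the lines sees independent coin tosses of bias $\pm O(\epsilon)$. The standard bound for testing a coin then forces $\Omega(\epsilon^{-2}\log(1/\delta))$ voters, even in the plane.

## 4. CONCLUSIONS

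For small $\epsilon$ and large $n$, we have determined up to a constant factor how many data-independent lines are needed to find an $\epsilon$-approximate nearest neighbor from ranks with probability $1-1/n$. In any fixed dimension, the number grows linearly in $1/\epsilon$. When $\epsilon\le d^{-3}$, the cost of finding the winner with a given confidence does not depend on the size of the database.

Three questions remain. The optimal number of voters for the winner is open in general when $\delta$ is constant and $\epsilon>d^{-3}$, and we do not expect the additive term in Theorem 6 to be tight. It would be useful to implement the rules of Theorems 6 and 8 in time polynomial in $d$. Finally, we do not know whether a rule with this few voters can also be instance optimal in its accesses to the lists.
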